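# Minimum-Time Paths with $L_2$ Velocity and Acceleration Constraints: Five Arcs, and the Exact Price of Four Constant Thrusts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle must travel between prescribed positions and velocities in obstacle-free $\mathbb R^n$, $n\ge2$, with $L_2$ bounds on its velocity and acceleration. We prove that its minimum-time path is unique and has at most five arcs. We then ask how much extra acceleration is needed to be equally fast with a few constant thrusts. Under the same velocity bound, four thrusts and one coast can replace any path, in the same time, if the acceleration bound is multiplied by $3/2$. This factor is the best possible, and with three or fewer thrusts no finite factor works for all end states. Without a velocity bound, we find the best factor for every number $k\ge2$ of thrusts. For two thrusts it is about $1.047$, and with any smaller factor the ratio of the travel time to the optimum is unbounded.

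## I. Introduction and Related Work

This paper answers two questions about a particle with bounded speed and bounded acceleration. What is its fastest path between two states? What is lost by flying only a few constant thrusts? Constant thrusts are easy to compute and to execute, so a designer would like an actuator margin that makes up for using them on every maneuver.

For constant speed in the plane, Dubins showed that three arcs suffice [1]. When acceleration is bounded and speed is not, the optimal thrust points along an affine function of time [2]. Feng and Krogh studied that problem in $n$ dimensions [3]. Carozza, Johnson, and Morgan showed that the velocity traces a catenary, and used this to find a fast path around a baseball diamond [4]. Johnson reduced the planar computation to a search over two parameters [5].

Baez, Zhao, Abdurahiman, Navkar, and Becker added an $L_2$ velocity bound and gave planar solvers for two constant thrusts and a coast [6]. They left three dimensions and the unrestricted optimum as future work, and did not bound the loss from their restriction.

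Saoud and Daher recently solved the unrestricted problem with a *free* final velocity, also allowing drag [7], [8]. Their optimal motions are planar and have at most three arcs. They view the velocity curve as a heavy chain in a round cup, and prove optimality with a dual certificate. We use their picture and their certificate. With a prescribed final velocity, both ends of the chain are held and it need not lie in a plane. Our main tool for this case is that the tension in the chain is convex in time.

Piecewise constant inputs are known to approximate linear systems without state constraints to second order [9]. Our results give exact constants for small numbers of thrusts, uniformly over all end states, and they respect the velocity bound exactly when there is one.

### A. Problem statement

Let $n\ge2$, and let $|\cdot|$ be the $L_2$ norm on $\mathbb R^n$. A path is *admissible* if
$$\dot p=v,\qquad \dot v=u,\qquad |u|\le a_m,\qquad |v|\le v_m .$$
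We choose units so that $a_m=v_m=1$, and write $\mathbb B$ for the closed unit ball. The path must join $(p_0,v_0)$ to $(p_G,v_G)$, where $v_0,v_G\in\mathbb B$. Put $q=p_G-p_0$ and $d=|v_G-v_0|$, and let $T^*$ be the minimum time.

A *$k$-thrust path* has an input that is constant on each of at most $k$ disjoint intervals and zero elsewhere. Let $T_k(\kappa)$ be the infimum of the durations of $k$-thrust paths between the end states with $|u|\le\kappa$ and $|v|\le1$. The *price of $k$ thrusts* is
$$\kappa_k=\inf\{\kappa:\ T_k(\kappa)\le T^*\text{ for all end states}\}.$$

### B. The results

**Theorem 1.** *The minimum-time path is unique and lies in $p_0+\operatorname{span}(v_0,v_G,q)$. It consists of the arcs*
$$\text{free},\quad\text{slide},\quad\text{coast},\quad\text{slide},\quad\text{free}$$
*in this order, some of which may be absent. There are a unit vector $e$ and a constant $c$ such that, with $z=e\cdot v$:*

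- *on a free arc, $u=(b-te)/|b-te|$ for a constant vector $b$;*
- *on a slide, $|v|=|u|=1$, $c/2\le z\le c$, and $\frac{d}{dt}[(c-z)\dot v]=-e+(2z-c)v$;*
- *on the coast, $v=e$.*

*The input has at most two discontinuities. If $n=2$ or the coast is present, the velocity follows a great circle on each slide. There are end states that need all five arcs.*

**Theorem 2.** *(a) Let $m\ge1$ be an integer. Every admissible path can be replaced by a $4m$-thrust path with at most one coast, the same end states, the same duration, and*
$$|v|\le1,\qquad |u|\le1+\frac1{2m^2}.$$
*(b) $\kappa_k=\infty$ for $k\le3$, and $\kappa_k\ge1+2/(k-2)^2$ for $k\ge4$.*

*In particular, $\kappa_4=3/2$ and $\kappa_k=1+\Theta(k^{-2})$.*

For $k\ge2$, define
$$\lambda_k=\sup_{\eta>0}\frac{2\cosh^2\eta\,\big(r\sqrt{1+r^2}+\operatorname{arsinh}r\big)}{k\sinh2\eta+\sinh2k\eta},\qquad r=\frac{\sinh k\eta}{\cosh\eta}.\tag{1}$$
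Numerically, $\lambda_2\approx1.0469$, $\lambda_3\approx1.020$, and $\lambda_4\approx1.011$.

**Theorem 3.** *Remove the velocity bound, and let $k\ge2$.*

*(a) Every path with $|u|\le1$ can be replaced by a $k$-thrust path with the same end states, the same duration, and $|u|\le\lambda_k$.*

*(b) If $\kappa<\lambda_k$, then $T_k(\kappa)/T^*$ is unbounded over the end states. This part also holds with the velocity bound.*

*(c) The fastest $k$-thrust path with $|u|\le1$ uses full thrust throughout. It has either at most two thrusts along one line, or exactly $k$ thrusts*
$$u_j=\frac{e'+e\sinh\nu_j}{\cosh\nu_j}$$
*with durations proportional to $\cosh\nu_j$. Here $e,e'$ are orthonormal and $\nu_1,\dots,\nu_k$ are equally spaced.*

Sections II–IV derive the optimal paths and the upper bounds. Section V gives the examples that show sharpness.

## II. Solving for Unrestricted Inputs

Equations involving derivatives are understood almost everywhere. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere on any given level set.

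### A. Simplifying the problem

For $T\ge d$, let $\mathcal V_T$ be the set of 1-Lipschitz curves $v:[0,T]\to\mathbb B$ from $v_0$ to $v_G$. The displacements available in time $T$ form the compact convex set
$$R(T)=\Big\{\int_0^Tv\,dt:\ v\in\mathcal V_T\Big\}.$$
The goal can be reached by braking, making a straight rest-to-rest move, and accelerating. The Arzelà–Ascoli theorem then shows that $T^*$ is attained. If $T^*=d$, the only possible path is one constant thrust, which is a free arc.

Suppose $T>d$, and let $\bar v\in\mathcal V_T$ be affine. For $d<T'<T$, put $s=(T-T')/(T-d)$. If $v\in\mathcal V_T$, then $(1-s)v+s\bar v$ is $(T'/T)$-Lipschitz and can be run in time $T'$. Hence
$$R(T')\supset\frac{T'}T\Big[(1-s)R(T)+s\int_0^T\bar v\,dt\Big].$$
An interior point of $R(T)$ can therefore be reached before time $T$.

So if $T^*>d$, then $q$ lies on the boundary of $R(T^*)$. Taking an outward unit normal $e$ at $q$, we see that every minimum-time path maximizes $\int e\cdot v\,dt$ over $\mathcal V_{T^*}$.

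### B. The conditions for going farthest

In the chain picture, gravity points along $e$, the vector $\psi$ below is the tension, and $N$ is the push of the wall.

**Lemma 1.** *Let $T>d$ and $|e|=1$. The functional $\int e\cdot v\,dt$ has a unique maximizer $v=v_e$ in $\mathcal V_T$. There are a Lipschitz $\psi:[0,T]\to\mathbb R^n$ and a measurable $N:[0,T]\to[0,1]$ with*
$$\dot\psi=-e+Nv,\qquad \psi\cdot\dot v=|\psi|,\qquad N=0\text{ where }|v|<1.\tag{2}$$

*Proof.* For each integer $j\ge1$, let $v_j$ maximize
$$\int_0^T\Big(e\cdot v-\frac j4(|v|^2-1)_+^2\Big)dt$$
over all 1-Lipschitz curves in $\mathbb R^n$ from $v_0$ to $v_G$. Put $N_j=j(|v_j|^2-1)_+$. The maximum principle [10] gives $\psi^0\in\{0,1\}$ and $\psi_j$, not both zero, with
$$\dot\psi_j=\psi^0(-e+N_jv_j),\qquad \psi_j\cdot\dot v_j=|\psi_j|.$$
If $\psi^0=0$, then $\dot v_j$ is a constant unit vector and $T=d$. Thus $\psi^0=1$.

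We claim that $N_j\le1$. Otherwise $|v_j|$ attains its maximum at an interior time $t_0$ where $N_j>1$ and $|v_j|>1$. The function $g_j=\psi_j\cdot v_j$ has derivative $|\psi_j|-e\cdot v_j+N_j|v_j|^2$, which is positive near $t_0$. So $g_j>0$ just after $t_0$, or $g_j<0$ just before it. Where $g_j\ne0$, it has the sign of $\frac d{dt}|v_j|^2$. Either case contradicts the choice of $t_0$.

It follows that $|v_j|^2\le1+1/j$ and that the $\psi_j$ are uniformly Lipschitz. They are also bounded. Otherwise a subsequence of $\dot v_j=\psi_j/|\psi_j|$ would converge uniformly to a constant unit vector, again giving $T=d$. Along a subsequence, $v_j$ and $\psi_j$ converge uniformly, and $\dot v_j$ and $N_j$ converge weak-$*$. The limits satisfy (2), and $v\in\mathcal V_T$.

The rest is the certificate of [7, Thm. 4.1], with both ends fixed. For any $w\in\mathcal V_T$, integration by parts gives
$$\int_0^Te\cdot(v-w)\,dt=\int_0^TN(1-v\cdot w)\,dt+\int_0^T(|\psi|-\psi\cdot\dot w)\,dt\ \ge0.\tag{3}$$
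Suppose equality holds. Then $\dot w=\dot v$ where $\psi\ne0$. Almost everywhere on $\{\psi=0\}$ we have $Nv=e$, so $N=1$ and $v=e$, and equality forces $w=e$ there. Hence $\dot w=\dot v$ almost everywhere, and $w=v$. ∎

Put $\tau=|\psi|$ and $z=e\cdot v$. Where $\psi\neq0$, we have $\dot\tau=\dot v\cdot\dot\psi=-\dot z$, because $v\cdot\dot v=0$ on $\{|v|=1\}$. On $\{\psi=0\}$, both $\dot\tau$ and $\dot z$ vanish. So for some constant $c$,
$$\tau=c-z.\tag{4}$$

### C. Top speed is held on a single interval

Let $C=\{t\in(0,T):|v(t)|=1\}$.

**Lemma 2.** *The function $\tau$ is convex. Its set of minimizers $[\beta_1,\beta_2]$ is either a point or an interval on which $\tau=0$ and $v=e$. The set $C$ is an interval, possibly empty or a point.*

*Proof.* The function $g=\psi\cdot v$ satisfies
$$\dot g=\tau-z+N.\tag{5}$$
Where $\tau>0$, the unit vector $\dot v=\psi/\tau$ is locally Lipschitz and $g=\frac\tau2\frac d{dt}|v|^2$. The speed is maximal on $C$, so $g=0$ on $C$. Thus (5) gives $N=z-\tau$ on $C$.

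Where $\tau>0$ we also have $e\cdot\psi=-\tau\dot\tau$. Differentiating gives
$$\tau\ddot\tau=1-\dot z^2-Nz.\tag{6}$$
Off $C$, the right side is $1-\dot z^2\ge0$. On $C$, it equals $(1-z^2-\dot z^2)+z\tau$. The bracket is nonnegative because $v$ and $\dot v$ are orthonormal, and $z=N+\tau>0$.

So $\tau$ is convex on each component of $\{\tau>0\}$, and no component can have a zero of $\tau$ at both ends. The zero set is therefore an interval or empty, and $\tau$ is convex on $[0,T]$. If $\tau$ were a positive constant on an interval, the left side of (6) would vanish there while the right side would be positive. This proves the claim about minimizers.

Suppose $C$ is not an interval. Then $|v|<1$ between two times $t_1<t_2$ of $C$. Between them $\dot\psi=-e$, so $\tau$ vanishes at most once. The speed falls and later rises, so $g$ is negative at some time and positive at a later one. Since $g(t_1)=g(t_2)=0$, the derivative $\dot g$ takes a negative, a positive, and a negative value, in this order. But $\dot g=2\tau-c$ is convex on $(t_1,t_2)$, a contradiction. ∎

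### D. The five arcs

Before and after $C$ we have $\dot\psi=-e$, which gives the two free arcs. Removing the zero set of $\tau$ from $C$ leaves at most two intervals. On them $\psi=(c-z)\dot v$ and $N=2z-c\ge0$, so they are slides. The zero set, if it has positive length, is the coast. Away from that set $u=\psi/\tau$ is continuous.

On a free arc, $\tau^2=J^2+(t-t_0)^2$ for constants $J$ and $t_0$. On a slide, (4) and (6) show that $J^2:=\tau^2(1-z^2-\dot z^2)$ is constant. Hence, with one constant $J$ for each arc, wherever $\tau>0$,
$$\ddot\tau=\frac{J^2}{\tau^3}\ \text{ on a free arc},\qquad \ddot\tau=c-\tau+\frac{J^2}{\tau^3}\ \text{ on a slide}.\tag{7}$$
A slide next to a coast has $J=0$. Then $e\in\operatorname{span}(v,\dot v)$, so $v$ moves along a great circle through $e$. When $n=2$, every slide lies on the unit circle.

Lemma 1 gives uniqueness of the minimum-time path. Projecting its velocity onto $\operatorname{span}(v_0,v_G,q)$ gives another minimum-time path, so the projection changes nothing. This proves Theorem 1, apart from the example in Section V-A.

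The same conditions can certify a computed path. A curve in $\mathcal V_T$ that satisfies (2), and whose displacement $q$ has $e\cdot q>0$, is globally time-optimal. Indeed, a faster path would have $e\cdot v>0$ at some instant. Inserting a coast there, to make its duration $T$, would contradict (3).

## III. Solving for Four or More Constant Thrusts

This section proves Theorem 2(a). Fix $m\ge1$, put $\kappa=1+1/(2m^2)$, and let $q\in R(T)$. We may assume $T>d$, since otherwise the path is a single thrust.

For each direction $e$, we inscribe a polygon in $v_e$ that goes at least as far along $e$. A fixed point argument then finds a polygon whose displacement is exactly $q$.

### A. Replacing an arc by chords

**Lemma 3.** *Let $f\ge0$ be Lipschitz on $[0,L]$, with $\dot f$ nonnegative, nondecreasing, and concave on $(0,L)$. The trapezoid sum of $f$ with $m$ equal steps is at most $\kappa\int_0^Lf\,dt$.*

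*Proof.* Rescale so that $L=m$. The function $\ddot f$ is nonnegative and nonincreasing, so it is a positive superposition of indicators of intervals $[0,x]$. The claim is linear in $f$ and holds for nonnegative affine functions. It therefore suffices to take $f(0)=\dot f(0)=0$ and $\ddot f=\mathbf 1_{[0,x]}$.

Write $x=i+y$ with $i\in\{0,\dots,m-1\}$ and $0\le y\le1$. The error on a unit step is the integral of $\ddot f$ against the kernel $t(1-t)/2$. So the trapezoid sum exceeds the integral by
$$\tfrac1{12}(i+3y^2-2y^3)=\tfrac1{12}\big[x+y(1-y)(2y-1)\big].$$
The allowed excess is
$$\frac1{2m^2}\cdot\frac{m^3-(m-x)^3}6=\frac1{12}\Big[x+\frac{x(m-x)}m\Big(2-\frac xm\Big)\Big].$$
With $i'=m-1-i$,
$$x(m-x)\ge i(1-y)+i'y+y(1-y)\ge m\,y(1-y).$$
Since $2y-1\le1\le2-x/m$, the claim follows. ∎

### B. Cutting the optimal path into four pieces

For the maximizer $v_e$, put
$$\sigma=\max z-z=\tau-\min\tau.$$
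Let $G(e)$ be the set of pairs $s=(s_1,s_2)\in[0,\beta_1]\times[\beta_2,T]$ for which $|\dot\sigma|$ is concave on each of
$$(0,s_1),\qquad(s_1,\beta_1),\qquad(\beta_2,s_2),\qquad(s_2,T).\tag{8}$$
Empty intervals are allowed. If $s\in G(e)$, Lemma 3 applies to $\sigma$ on all four intervals, with time reversed on the first two.

**Lemma 4.** *The curve $v_e$ and the times $\beta_1,\beta_2$ depend continuously on $e$. The sets $G(e)$ are nonempty and convex, and $G$ has a closed graph.*

*Proof.* On $(\beta_2,T)$, the function $\tau$ is positive and increasing, and $\dot\tau$ is locally Lipschitz. By (7), $\ddot\tau$ is nonincreasing along each arc. By (6), it can only jump down where a free arc enters a slide, since $Nz\ge0$. So $s_2=\sup(C\cup\{\beta_2\})$ is valid. Time reversal gives a valid $s_1$.

Concavity passes to subintervals, so any time between two valid choices of $s_2$ is valid. The same holds for $s_1$. Thus $G(e)$ is a nonempty product of intervals.

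Now let $e_j\to e$, and index the corresponding objects by $j$. Compactness of $\mathcal V_T$ and uniqueness give $v_j\to v_e$ uniformly. All limit points of $\beta_1(e_j)$ and $\beta_2(e_j)$ then lie in $I=[\beta_1(e),\beta_2(e)]$. This proves continuity if $I$ is a point.

Otherwise $v_e=e$ on $I$. The $\psi_j$ are uniformly Lipschitz, and bounded by the argument in Lemma 1. Integration by parts gives
$$\int_I\tau_j\,dt=\int_I\psi_j\cdot\frac d{dt}(v_j-e)\,dt\to0.$$
So $\tau_j\to0$ and $z_j\to1$ uniformly on $I$. A free arc has $|\dot\psi_j|=1$, so it meets $I$ in length $o(1)$. A slide has $\ddot\tau_j\ge z_j$ by (7), so it too meets $I$ in length $o(1)$. The coast of $v_j$ covers the rest of $I$, and hence $\beta_1(e_j)\to\beta_1(e)$ and $\beta_2(e_j)\to\beta_2(e)$.

Finally, the convex functions $\sigma_j$ converge uniformly to $\sigma$, so $\dot\sigma_j\to\dot\sigma$ pointwise on $(0,T)\setminus I$. Concavity survives pointwise limits, so the graph of $G$ is closed. ∎

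### C. Reaching the goal exactly

A list $Q=(w_1,\dots,w_{4m-1})\in\mathbb B^{4m-1}$ defines a polygon from $w_0=v_0$ to $w_{4m}=v_G$, with edge lengths $\ell_i=|w_i-w_{i-1}|$. Put
$$P(Q)=Tw_{2m}+\frac1\kappa\sum_{i=1}^{4m}\ell_i\Big(\frac{w_{i-1}+w_i}2-w_{2m}\Big).$$
If $\sum\ell_i\le\kappa T$, the velocity can traverse the edges with acceleration $\kappa$ and coast at $w_{2m}$ for the remaining time. This is a $4m$-thrust path with duration $T$, displacement $P(Q)$, and $|v|\le1$.

Divide each interval in (8) into $m$ equal steps, and let $Q(e,s)$ list the values of $v_e$ at the division points. Its middle vertex is $w_{2m}=v_e(\beta_1)=v_e(\beta_2)$. The same formulas define $Q(e,s)$ for every $s\in[0,T]^2$, and it is continuous in $(e,s)$ by Lemma 4.

Let $s\in G(e)$. Each edge is no longer than its time step, so $\sum\ell_i\le T$. Let $\bar\sigma_i$ be the mean of $\sigma$ at the two ends of step $i$. Lemma 3 gives
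$$e\cdot P(Q(e,s))=T\max z-\frac1\kappa\sum_i\ell_i\bar\sigma_i\ \ge\ T\max z-\int_0^T\sigma\,dt=\int_0^Te\cdot v_e\,dt\ \ge\ e\cdot q.\tag{9}$$

We extend the construction from unit vectors to the ball. Put $Q_0=(v_0,\dots,v_0)$. For $0<|x|\le1$, let
$$Q(x,s)=(1-|x|)Q_0+|x|\,Q(x/|x|,s),\qquad G(x)=G(x/|x|).$$
Set $Q(0,s)=Q_0$ and $G(0)=[0,T]^2$. The length of a polygon is convex in its vertices, and $Q_0$ has length $d$. So $Q(x,s)$ has length at most $T$ whenever $s\in G(x)$.

Kakutani's theorem [11] states that a set-valued self-map of a nonempty compact convex set in Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex. Let $\Pi$ be the nearest-point projection onto $\mathbb B$. We apply the theorem on $\mathbb B\times[0,T]^2$ to
$$(x,s)\ \mapsto\ \big\{\Pi\big(x+q-P(Q(x,s))\big)\big\}\times G(x).$$
At a fixed point, $s\in G(x)$. Moreover, either $P(Q(x,s))=q$, or $|x|=1$ and $q-P(Q(x,s))$ is a positive multiple of $x$. The second case contradicts (9) with $e=x$. So $Q(x,s)$ gives the required path, which proves Theorem 2(a). ∎

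## IV. Solving for Constant Thrusts Without a Velocity Bound

### A. Simplifying the problem

Let $Z\subset\mathbb R^{2n}$ be the set of moments $\big(\int_0^1u\,dt,\int_0^1tu\,dt\big)$ of inputs with $|u|\le1$. Let $Z_k$ be the compact subset given by $k$-thrust inputs. The goal is reachable at time $T>0$ exactly when
$$\xi(T)=\Big(\frac{v_G-v_0}T,\ \frac{Tv_G-q}{T^2}\Big)$$
lies in $Z$, or in $Z_k$ if only $k$ thrusts are allowed. Theorem 3(a) says that $Z\subset\lambda_kZ_k$.

A nonzero linear functional of the moments has the form $\int\psi\cdot u\,dt$ with $\psi=\psi_0+t\psi_1$. Its maximum on $Z$ is $h(\psi)=\int|\psi|\,dt$. Its maximum on $Z_k$ is
$$h_k(\psi)=\max\sum_{j=1}^k\Big|\int_{I_j}\psi\,dt\Big|,$$
taken over disjoint intervals $I_j$.

If $\psi_0$ and $\psi_1$ are linearly dependent, the unique maximizer $u=\psi/|\psi|$ has at most two thrusts along one line, and $h_k=h$. Otherwise we may take $\psi=(1,t)$ on an interval $[t_-,t_+]$. This requires only a choice of orthonormal axes $e',e$, an increasing affine change of time, and a positive scaling, none of which changes $h/h_k$.

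### B. The best switching times

The problem for $h_k$ is to inscribe long chords in a parabola. The following substitution is suggested by the classical integrability of billiards in a conic. Choose $\eta>0$ with
$$\operatorname{arsinh}(t_+\cosh\eta)-\operatorname{arsinh}(t_-\cosh\eta)=2k\eta.$$
A solution exists because the left side is positive at $\eta=0$ and is at most $2\eta+O(1)$. Substitute $t=\sinh\theta/\cosh\eta$. Then $\theta$ ranges over $[\mu-k\eta,\mu+k\eta]$ for some $\mu$.

Suppose an interval $I$ corresponds to $\theta\in[\nu-\rho,\nu+\rho]$ with $\rho>0$. Put
$$X=\sqrt{\cosh^2\eta+\sinh^2\nu\cosh^2\rho},\qquad Y=\cosh\nu\sinh\rho.$$
Evaluating $\psi$ at the midpoint of $I$ gives
$$\cosh^2\eta\,\Big|\int_I\psi\,dt\Big|=2XY\le X^2\tanh\rho+Y^2\coth\rho=\cosh^2\eta\tanh\rho+\frac12\int_{\nu-\rho}^{\nu+\rho}\cosh2\theta\,d\theta,$$
with equality exactly when $\rho=\eta$.

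For $k$ disjoint intervals we have $\sum\rho_j\le k\eta$, so concavity gives $\sum\tanh\rho_j\le k\tanh\eta$. The unique best choice therefore divides the range of $\theta$ into $k$ equal parts, and
$$H_k(\mu):=\cosh^2\eta\ h_k=\tfrac12\big(k\sinh2\eta+\cosh2\mu\sinh2k\eta\big).\tag{10}$$
The part centered at $\nu_j$ lasts $2\tanh\eta\cosh\nu_j$, and its thrust is the unit vector along $(1,\sinh\nu_j)$.

Every nonzero linear functional thus has a unique maximizer on $Z_k$. It follows that $Z_k$ contains the boundary of its convex hull. Since inputs can be scaled down, $Z_k$ is star-shaped about $0$. Hence $Z_k$ is convex.

For distinct end states, $|\xi(T)|\to\infty$ as $T\to0$. Also $\xi(T)\to0$ as $T\to\infty$, and $0$ is interior to $Z_k$ because $h_k>0$. So $\xi(T)$ first meets $Z_k$ at a boundary point, where the input is one of the maximizers just found. This proves Theorem 3(c).

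### C. The worst case is symmetric

By convexity, Theorem 3(a) reduces to $h\le\lambda_kh_k$. Fix $\eta$ and put $S=\sinh\eta$. The substitution gives
$$H(\mu):=\cosh^2\eta\ h=\int_{\mu-k\eta}^{\mu+k\eta}F(\cosh^2\theta)\,d\theta,\qquad F(y)=\sqrt{y^2+S^2y}.$$
The quotient in (1) is $H(0)/H_k(0)$, so $H(0)\le\lambda_kH_k(0)$.

We first need a lower bound on $\lambda_k$. For $y\ge1$ we have $F(y)-y\ge\cosh\eta-1$. Therefore
$$H(0)-H_k(0)\ge k\big(2\eta\cosh\eta-\eta-\sinh\eta\cosh\eta\big).$$
The Taylor series of the bracket is $\eta^3/3$ followed by negative terms. Evaluating it at $\eta=1/2$ shows that it exceeds $0.3\eta^3$ for $0<\eta\le1/2$. At $\eta=1/k$ we have $H_k(0)\le\sinh2<3.7$, so
$$\lambda_k-1>\frac{0.08}{k^2}>\frac1{8k^4}.\tag{11}$$

Return to an arbitrary $\eta$. Both $H$ and $H_k$ are even, so let $\mu\ge0$ and put $y_\pm=\cosh^2(\mu\pm k\eta)$. Then
$$H_k'=y_+-y_-,\qquad H'=F(y_+)-F(y_-).$$
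We have
$$F'(y)=\sqrt{1+\frac{S^4}{4(y^2+S^2y)}}\le1+\frac{S^4}{8y^2},\qquad \sqrt{y_+y_-}=\sinh^2\mu+\cosh^2k\eta\ge k^2S^2.$$
Integrating the first bound and using (11) gives
$$H'\le\Big(1+\frac{S^4}{8y_+y_-}\Big)H_k'\le\Big(1+\frac1{8k^4}\Big)H_k'\le\lambda_kH_k'.$$
Thus $H(\mu)\le\lambda_kH_k(\mu)$ for every $\mu$. This proves Theorem 3(a). ∎

## V. Trajectory Examples and Analysis

### A. A long trip uses all five arcs

Let $q=L\hat q$ with $|\hat q|=1$. Suppose $|v_0|,|v_G|<1$ and neither velocity is a multiple of $\hat q$.

On a free arc, the velocity traces a plane convex curve in $\mathbb B$, or a segment at most twice. The arc therefore lasts at most $2\pi$. On a slide, $0<\tau\le c/2\le\ddot\tau$, so it lasts at most $\sqrt8$. Since $T^*\ge L$, the coast is present for large $L$, and $e\to\hat q$ as $L\to\infty$.

The first arc is free because $|v_0|<1$. If it led directly into the coast, $\psi$ would vanish at its end. Then $u=e$ throughout the arc, and $v_0$ would be a multiple of $e$. This is false for large $L$. The same argument applies at the goal, so all five arcs occur. This completes Theorem 1.

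### B. A gentle turn just below top speed

Let $x$ and $z$ be two orthogonal components of the velocity. For small $\alpha>0$, put $\varepsilon=\alpha^{7/4}$ and take
$$v_0=(-\sin\alpha,\ \cos\alpha-\varepsilon),\qquad v_G=(\sin\alpha,\ \cos\alpha-\varepsilon).$$
A reference path raises $z$ by $\varepsilon$, follows the unit circle to $(0,1)$, coasts, and then does the mirror image in reverse order. It uses full thrust except on the coast, and its total duration is $1$. Let $q$ be its displacement, so that $T^*\le1$. Its *lag* is
$$\int(1-z)\,dt=2(\alpha-\sin\alpha)+2\varepsilon(1-\cos\alpha)+\varepsilon^2=\frac{\alpha^3}3+o(\alpha^3).$$

Fix $k\ge3$ and a finite $\kappa$. Suppose that, for arbitrarily small $\alpha$, some $k$-thrust path with $|u|\le\kappa$ and $|v|\le1$ reaches the goal in time $T'\le1+\alpha^4$. This holds if $T_k(\kappa)\le T^*$ for all end states. The lag of that path is $T'-q_z\le\alpha^3/3+o(\alpha^3)$.

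Its velocity follows a polygon $w_0,\dots,w_k$, possibly with repeated vertices. Put $D_i=1-z_i$. The velocity bound gives $D_i\ge x_i^2/2$. Edge $i$ lasts at least $|w_i-w_{i-1}|/\kappa$, and coasting adds nonnegative lag. Hence
$$\sum_{i=1}^k|w_i-w_{i-1}|\,\frac{D_{i-1}+D_i}2\le\frac{\kappa\alpha^3}3+o(\alpha^3).\tag{12}$$
Since $D_0,D_k\ge\varepsilon$, the first and last edges have length $O(\alpha^{5/4})$. These two thrusts do almost none of the turning:
$$x_1=-\alpha+o(\alpha),\qquad x_{k-1}=\alpha+o(\alpha).$$

If $k=3$, every vertex has $|x_i|\ge\alpha/2$. Then $1-z\ge\alpha^2/8$ on the whole polygon. Since $T'\ge q_z\to1$, the lag is at least $(1-o(1))\alpha^2/8$, a contradiction. Paths with fewer thrusts are included in this case, so $\kappa_k=\infty$ for $k\le3$.

If $k\ge4$, apply the identity
$$|b-a|\,\frac{a^2+b^2}4=\frac{|b^3-a^3|}6+\frac{|b-a|^3}{12}$$
to the $x$-coordinates of the $k-2$ inner edges. By the triangle inequality and convexity of the cube, the left side of (12) is at least
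$$\frac{\alpha^3}3+\frac{(2\alpha)^3}{12(k-2)^2}-o(\alpha^3).$$
So $\kappa\ge1+2/(k-2)^2$, which proves Theorem 2(b). ∎

The lags compared here are small. The example rules out matching $T^*$, but does not show a large loss of time. The next example does.

### C. A fast pass

Let $\kappa<\lambda_k$. By (1), there is an $r>0$ such that $\psi=(1,t)$ on $[-r,r]$ has $h(\psi)>\kappa h_k(\psi)$. Call the two axes $x$ and $y$. Start at time $-r$ with $v_0=(M,0)$, apply $u=\psi/|\psi|$ until time $r$, and take the resulting state as the goal. Then $T^*\le2r$ and $q_x=2rM+O(1)$, while $v_G-v_0$ and $q_y$ do not depend on $M$.

Suppose that, along a sequence $M\to\infty$, there are $k$-thrust paths to the goal with $|u|\le\kappa$ and bounded durations $T_M$. They have $q_x=T_MM+O(1)$, so $T_M\to2r$. A subsequence of their inputs converges in $L^1$ to a $k$-thrust input $\tilde u$ on $[-r,r]$ with $|\tilde u|\le\kappa$.

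This input produces the same velocity change and the same $y$-displacement as $u$. These quantities determine $\int\tilde u_x\,dt$ and $\int t\tilde u_y\,dt$. Thus
$$\kappa h_k(\psi)\ge\int\psi\cdot\tilde u\,dt=\int\psi\cdot u\,dt=h(\psi),$$
a contradiction. So $T_k(\kappa)/T^*\to\infty$.

Imposing the velocity bound $v_m=M+2r$ keeps the reference path admissible and can only increase $T_k(\kappa)$. Changing units to restore $v_m=1$ preserves the ratio. This proves Theorem 3(b). ∎

In particular, with no extra acceleration, the best path in the two-thrust class of [6] can be slower than the optimum by an arbitrarily large factor.

### D. Paths through waypoints

Consider a path that starts at rest, visits given positions in order, and ends either at rest or with a free velocity. Replace each leg of the fastest such path using Theorem 2(a) or 3(a), with acceleration factor $\kappa$. The legs still join, because their end velocities are unchanged. Running the whole path more slowly by the factor $\sqrt\kappa$ restores the original acceleration bound and lowers the speed.

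So, for any number of waypoints and with no extra acceleration, four thrusts per leg come within a factor $\sqrt{3/2}$ of the minimum time under both bounds. Without a velocity bound, two thrusts per leg come within a factor $\sqrt{\lambda_2}\approx1.023$. The second statement covers the baserunner's problem of [4].

## VI. Conclusion

With $L_2$ bounds on velocity and acceleration, the minimum-time path between two states has at most five arcs in every dimension $n\ge2$. Four is the smallest number of constant thrusts that can always match its time with a finite acceleration factor, and that factor is exactly $3/2$. Without a velocity bound, (1) gives the exact factor for every $k\ge2$.

The exact values of $\kappa_k$ for $k\ge5$ remain open. Our four-thrust path comes from a fixed point theorem, and a routine that computes it with a guaranteed running time would be useful for online planning.
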